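# Optimal Gradient Scaling of Fermion-to-Qubit Mappings in Shallow Alternating Layered Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cerezo et al. proved that local cost functions keep inverse-polynomial gradients in alternating layered circuits of logarithmic depth. They suggested that fermionic problems should therefore benefit from low-weight mappings such as Bravyi–Kitaev. We determine how much any fermion-to-qubit mapping can achieve, assuming $L$ layers of independent local 2-designs on a ring. Our figure of merit is the gradient variance of the worst normalized $k$-body Hamiltonian on $N$ modes, with $k$ fixed. Our first result concerns mappings that send Majorana operators to Pauli strings. For $L\to\infty$ with $L=N^{o(1)}$, their best value is $N^{-(2k\kappa+o(1))L/\ln L}$, where $\kappa>0$ is an explicit constant. This is superpolynomially small for every choice of ancillas, qubit order and input state. Moreover, at most $N^{k+o(1)}$ of the $\Theta(N^{2k})$ terms of degree $2k$ keep inverse-polynomial gradients, even with stabilizer constraints or $N^{o(1)}$ non-Clifford rotations. Our second result is an explicit non-Pauli mapping on exactly $N$ qubits that achieves $e^{-O(L+\ln N)}$ on the all-zero input. This is optimal up to the constant in the exponent. Hence the logarithmic-depth guarantee extends to all few-body fermionic Hamiltonians, but no Pauli mapping delivers it.

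## INTRODUCTION

Finding low-energy states of interacting fermions is a central goal of variational quantum algorithms. One maps the fermions to qubits and minimizes the energy over the parameters of a circuit. If the circuit is deep and randomly initialized, its gradients are exponentially small [1].

Cerezo, Sone, Volkoff, Cincio and Coles [2] showed that for shallow circuits the outcome depends on the observable. In an alternating layered ansatz on the all-zero input, local observables have inverse-polynomial gradient variance up to logarithmic depth. Following them, we call this behavior *trainable*. Their discussion draws a lesson for chemistry: the Bravyi–Kitaev (BK) mapping [3] should often be easier to train than the Jordan–Wigner (JW) mapping, because its Pauli strings are shorter. The suggestion has numerical support [4] and appears in reviews of best practice [5].

The existing theory does not say how far this advice can be taken. The causal-cone bound of Uvarov and Biamonte [6] gives variance at least $N^{-O(L)}$ for strings of weight $O(\log N)$ at depth $L$; see Ref. [7] for related bounds. Ternary trees [8,9] minimize the average weight of the Majorana strings, which is at least $\log_3(2N)$ [8]. Yet this weight bound does not exclude trainability. A string confined to $O(\log N)$ consecutive qubits is trainable at logarithmic depth, so a better mapping or layout might suffice. Many mappings are available, including ones optimized for a given Hamiltonian [10], and almost all of them use Pauli strings [11].

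Our first result is that no such mapping works for all terms at any unbounded depth. We find the optimal decay, including its leading constant. We also show that a vanishing fraction of the terms can stay trainable unless the mapping uses a nearly linear number of non-Clifford gates.

Our second result is that the anticommutation relations themselves are not the obstacle. We construct a non-Pauli mapping, without ancillas, under which every few-body Hamiltonian is trainable up to logarithmic depth. Table 1 summarizes both results.

| Mappings | Best variance for the worst Hamiltonian | Trainable exactly when |
|---|---|---|
| Pauli | $\exp[-(2k\kappa+o(1))\,L\ln N/\ln L]$ | $L=O(1)$ |
| Arbitrary | $\exp[-\Theta(L+\ln N)]$ | $L=O(\log N)$ |

*Table 1. Results for normalized $k$-body Hamiltonians and 2-design blocks on a ring. The first formula assumes $L\to\infty$ and $L=N^{o(1)}$. The upper bounds hold for every input, and the constructions use the all-zero input.*

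## RESULTS

### Warm-up example

Take $N=2^\nu$ modes and two-qubit blocks, and let the cost be the parity of the last mode. Under JW this is $Z_N$. Its variance on the all-zero input is at least $5^{-L}$.

Under BK, qubit $N$ stores the total parity, and the same observable becomes
$$Z_N\prod_{i=0}^{\nu-1}Z_{N-2^i}.$$
The weight is only $\nu+1$, but $\lfloor\log_2(N/2L)\rfloor$ of the factors have disjoint light cones. By Lemma 1 below, each of these costs a factor exponentially small in $L$. The variance is thus at most
$$(16/25)^{L\lfloor\log_2(N/2L)\rfloor}.$$
At depth $L=\log_2N$, JW gives $1/\mathrm{poly}(N)$ while BK gives $N^{-\Omega(\log N)}$.

Reordering the qubits would repair this one term. The question is whether all terms can be repaired at once.

### General framework

The ansatz $V$ acts on a ring of $n=m\xi$ qubits, where $m$ is a fixed even number. The qubits are grouped into $2\xi$ *sites* of $m/2$ qubits. Each of the $L$ layers consists of $\xi$ *blocks* on pairs of adjacent sites, and the pairing alternates between layers. This is the ansatz of Ref. [2] with its ends joined.

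Throughout, $\xi\ge2L$ and the blocks are independent 2-designs. A parameter $\theta^\nu$ enters a block as $W=W_Ae^{-\mathrm i\theta^\nu\sigma/2}W_B$. Here $\sigma$ is a nonidentity Pauli string, and $W_A,W_B$ are 2-designs independent of each other and of $\theta^\nu$. We set
$$d=2^m,\qquad \kappa=\ln\frac{(d+1)^2}{4d}>0 .$$
For two-qubit blocks, $\kappa=\ln(25/16)$.

For an observable $O$ and an input $\rho$, the cost is $C=\mathrm{Tr}[OV\rho V^\dagger]$. We write $\mathcal V(O)=\mathrm{Var}[C]$. This quantity controls the gradient from both sides.

**Proposition 1.** *Every parameter satisfies $\mathrm{Var}[\partial_\nu C]\le\mathcal V(O)$. If $\nu$ runs over one parameter from each block of any one layer, then $\sum_\nu\mathrm{Var}[\partial_\nu C]\ge\mathcal V(O)/2$.*

A *mapping* of $N$ modes is a choice of $2N$ pairwise anticommuting Hermitian unitaries $\gamma_1,\dots,\gamma_{2N}$ on $n\ge N$ qubits. It is a *Pauli mapping* if each $\gamma_i$ is a signed Pauli string.

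For $S\subseteq\{1,\dots,2N\}$, the *term* $\Gamma_S$ is the product $\prod_{i\in S}\gamma_i$, with a phase that makes it Hermitian. Its degree is $|S|$. A *$k$-body Hamiltonian* is a real combination
$$H=\sum_{|S|\in\{2,4,\dots,2k\}}h_S\Gamma_S .$$
We use the normalized Hilbert–Schmidt norm, so that $\|H\|^2=\sum_Sh_S^2$. The integer $k\ge1$ is fixed.

Our first theorem covers a wider class. We call a family $(\Gamma_S)_{|S|=2k}$ *$\tau$-doped* if $\Gamma_S=UP_SU^\dagger$, where:

- the $P_S$ are signed Pauli strings that anticommute exactly when $|S\cap S'|$ is odd;
- $U$ is a product of Clifford gates and at most $\tau$ Pauli rotations of arbitrary angle.

The case $\tau=0$ includes all Pauli mappings. It also includes encodings that are valid only on a stabilizer code space, such as the superfast encoding [3].

### Main results

We first bound the number of terms that can have a large variance.

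**Theorem 1.** *Consider a $\tau$-doped family of terms of degree $2k$, any input state, and any $\delta\in(0,1)$. The number of sets $S$ with $\mathcal V(\Gamma_S)\ge\delta$ is at most*
$$\big[4kN(2\tau+1)\big]^k\,\delta^{-\varepsilon_L},\qquad \varepsilon_L=\frac{2k\ln(8mL+1)}{\kappa L}. \tag{1}$$

There are $\binom{2N}{2k}=\Theta(N^{2k})$ such terms in total. Setting $\delta=N^{-a}$ in (1) gives the following.

**Corollary 1.** *In the setting of Theorem 1, let $L\to\infty$ as $N\to\infty$.*

*(i) If $\tau\le N^{o(1)}$ and $0<a=o(L/\ln L)$, then $\mathcal V(\Gamma_S)<N^{-a}$ for all but at most $N^{k+o(1)}$ terms.*

*(ii) If every term has $\mathcal V(\Gamma_S)\ge1/\mathrm{poly}(N)$, then $\tau\ge N^{1-o(1)}$.*

Two remarks are in order. First, the exponent $k$ in part (i) is attained by JW. It maps $\binom Nk$ terms to products of $k$ operators $Z$, which are trainable for $L=O(\log N)$. At constant depth, BK makes all $\Theta(N^{2k})$ terms trainable. This polynomial advantage over JW disappears at every unbounded depth, however slowly the depth grows.

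Second, the corollary does not say that every Hamiltonian has a flat landscape, since a single trainable term can supply a large gradient. It says that the initial landscape barely depends on the other terms. For $\tau=0$, delete from $H$ all terms of degree $2k$ outside the exceptional set. By Eq. (5) below, the cost and each partial derivative change by at most $N^{-a}\|H\|^2$ in mean square. This holds even if the mapping was tailored to $H$.

For Pauli mappings we can identify the decay exactly.

**Theorem 2.** *Let $L\to\infty$ with $L=N^{o(1)}$.*

*(i) For every Pauli mapping, on any number of qubits, and every input, the geometric mean of $\mathcal V(\Gamma_S)$ over $|S|=2k$ is at most*
$$N^{-(2k\kappa-o(1))L/\ln L}. \tag{2}$$
*The $o(1)$ does not depend on the mapping or the input.*

*(ii) There is a Pauli mapping on $N+O(L)$ qubits such that, on the all-zero input, every $k$-body Hamiltonian satisfies*
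$$\mathcal V(H)\ge N^{-(2k\kappa+o(1))L/\ln L}\,\|H\|^2. \tag{3}$$

The mapping in part (ii) is a tree whose branching number grows with the depth. It gains a factor of order $\ln L$ in the exponent over the BK example, although its strings have larger weight. Minimizing weight and maximizing gradients are therefore different design goals.

We now allow arbitrary mappings.

**Theorem 3.**

*(i) For all sufficiently large $N$ divisible by $m$, there is an explicit mapping on $n=N$ qubits, depending only on $N$ and $k$, with the following property. On the all-zero input, for every $L\le N/2m$ and every $k$-body Hamiltonian,*
$$\mathcal V(H)\ge c_k\,(d+1)^{-32k^2L}\,N^{-k}\,\|H\|^2, \tag{4}$$
*where $c_k>0$ depends only on $k$. The mapping is JW conjugated by a circuit of polynomial size.*

*(ii) For every mapping and every input, $\mathcal V(H)\le e^{-\kappa L}\|H\|^2$ for all $H$. Moreover, some term of degree $2k$ has $\mathcal V(\Gamma_S)=O(N^{-k})$.*

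**Corollary 2.** *On the all-zero input, a single ancilla-free mapping makes all normalized $k$-body Hamiltonians trainable for $L=O(\log N)$. No mapping does so for $L=\omega(\log N)$. For $L=o(\log N)$, the best worst-case value of $\mathcal V(H)/\|H\|^2$ is $N^{-k+o(1)}$.*

The cost in part (i) can be measured efficiently. One undoes the conjugating circuit and measures the JW strings.

## DISCUSSION

The advice of Ref. [2] to prefer a low-weight mapping is sound at constant depth. Theorems 1 and 2 show that it cannot be developed into a guarantee for general few-body Hamiltonians at logarithmic depth. Theorem 3 recovers that guarantee by leaving the class of Pauli mappings. By Corollary 1(ii), any circuit that does this starting from JW needs $N^{1-o(1)}$ non-Clifford rotations.

These results have several limits. The decay (2) is superpolynomial, but it is not exponential in $N$. The obstruction concerns dense families of terms, as in general electronic-structure and Sachdev–Ye–Kitaev Hamiltonians. Models of bounded degree admit constrained encodings of constant weight [3].

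All our statements also concern random initialization with 2-design blocks. As in Ref. [2], a large initial gradient does not imply that training converges, or that the ansatz contains a good approximation to the ground state. We have not optimized the constants in Theorem 3, and we do not claim that it helps at present system sizes.

Two questions remain open: the analogue of the constant $2k\kappa$ for constrained encodings, and the optimal decay on higher-dimensional lattices.

## METHODS

We first set out the tools and then prove the theorems. The three lemmas are proved in the Supplementary Information.

### Reduction to single Pauli strings

The following reduction is standard; see Ref. [6]. For a 2-design block $W$ and Pauli strings $p,p'$ on that block, the average of $W^\dagger pW\otimes W^\dagger p'W$ vanishes unless $p=p'$. If $p=p'\ne\mathbb 1$, it equals the average of $q\otimes q$ over all nonidentity strings $q$ on the block.

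This defines a Markov chain. Start from a string $P$ and pass through layers $L,L-1,\dots,1$. A block is *active* if the current string is not the identity on it. On each active block, replace the string by an independent uniform nonidentity string. Let $Q$ be the final string. For $O=\sum_Po_PP$,
$$\mathcal V(O)=\sum_{P\neq\mathbb 1}o_P^2\,v(P),\qquad v(P)=\mathbb E\,\mathrm{Tr}[Q\rho]^2. \tag{5}$$

Differentiating with respect to $\theta^\nu$ inserts $\frac{\mathrm i}2[\sigma,\cdot\,]$ between $W_A$ and $W_B$. This removes the strings that commute with $\sigma$ and permutes the other $d^2/2$ strings up to sign. The derivative has mean zero, and
$$\mathrm{Var}[\partial_\nu C]=\frac{d^2}{2(d^2-1)}\sum_{P\ne\mathbb 1}o_P^2\;\mathbb E\big[\mathbf 1_{W\text{ active}}\,\mathrm{Tr}[Q\rho]^2\big].$$
The prefactor lies in $[1/2,1]$, and every layer has an active block. This proves Proposition 1.

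### Light cones and anticommutation

Let $|P|$ denote the weight of $P$. Among the blocks of layer $L$ on which $P$ is nontrivial, take a largest subset with pairwise cyclic distances at least $L$, measured in blocks. Call its size $s(P)$. By maximality, the support of $P$ is covered by $s(P)$ arcs of $2L-1$ blocks.

**Lemma 1.** *Let $P\ne\mathbb 1$.*

*(a) For every input, $v(P)\le e^{-\kappa Ls(P)}$.*

*(b) For the all-zero input, $v(P)\ge(d+1)^{-L|P|}$.*

*(c) For the all-zero input, suppose $P$ is supported on $u$ disjoint arcs, each of at most $\beta\le L-3$ blocks of layer $L$. Then*
$$v(P)\ge\big[e^{-\kappa L}L^{-2}(d+1)^{-2\beta-2}\big]^u .$$

The proof uses the random walk of operator endpoints from Refs. [12,13]. The rate $\kappa$ is familiar from operator relaxation in shallow shadows [14]. What we need here is one factor $e^{-\kappa L}$ per light cone, even when the input is entangled.

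Next, partition the qubits into *cells* of at most $b$ qubits. Let $w(P)$ be the number of cells on which $P$ is nontrivial. We identify strings with binary vectors and write $\langle P,P'\rangle\in\mathbb F_2$ for the symplectic form, which equals 1 when the strings anticommute.

**Lemma 2.** *Let $P_1,\dots,P_M$ be Pauli strings with $\langle P_i,P_j\rangle=1+A_{ij}$ for $i\ne j$. Suppose the matrix $A$ has zero diagonal and rank at most $R$ over $\mathbb F_2$. Then*
$$\sum_{i=1}^M(2b+1)^{-w(P_i)}\le R+1. \tag{6}$$

For $b=1$ and $R=0$, this implies the weight bound of Ref. [8]. The proof combines the padding argument for Kraft's inequality with Haemers' rank method [15], as applied to symplectic graphs by Peeters [16].

### Intuition behind the main results

A cell of $b$ qubits carries $4^b$ strings, but the base in (6) is only $2b+1$. A light cone covers $O(L)$ qubits. So most members of a family of $N$ anticommuting strings must meet about $\ln N/\ln L$ separate light cones, or more. Each cone costs a factor $e^{-\kappa L}$.

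A non-Pauli mapping can escape this argument. By (5), each term only needs an inverse-polynomial part of its norm on strings of constant weight. These small parts are allowed to commute with one another.

### Proof of Theorem 1

Commute the Clifford gates in $U$ past the rotations and absorb them into the $P_S$. The rotation generators span a space $E$ of dimension at most $\tau$. Each $\Gamma_S$ is then a unit-norm combination of strings in the coset $P_S+E$.

Let $\mathcal F$ be the family of sets with $\mathcal V(\Gamma_S)\ge\delta$. By (5), each $S\in\mathcal F$ has a nonidentity string $Q_S=P_S+e_S$ with $e_S\in E$ and $v(Q_S)\ge\delta$. Lemma 1(a) gives
$$s(Q_S)\le s_0:=\frac{\ln(1/\delta)}{\kappa L}.$$

Divide the ring into cells of between $2L$ and $4L$ consecutive blocks. An arc of $2L-1$ blocks meets at most two cells, so $w(Q_S)\le2s_0$. Furthermore,
$$\langle Q_S,Q_{S'}\rangle=\langle P_S,P_{S'}\rangle+\langle e_S,Q_{S'}\rangle+\langle P_S,e_{S'}\rangle ,$$
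and each of the last two matrices has rank at most $\tau$. Apply Lemma 2 with $b=4mL$ and $R=2\tau$. It shows that a subfamily of $\mathcal F$ with pairwise odd intersections has size at most
$$t=(2\tau+1)(8mL+1)^{2s_0}.$$

We finish with a sunflower argument in the style of Erdős and Rado [17]. Fix a set $K$ of odd size, and consider the nonempty sets $S\setminus K$ with $K\subset S\in\mathcal F$. If several of these are pairwise disjoint, the corresponding sets $S$ intersect pairwise in $K$. There are therefore at most $t$ of them. The union of a maximal disjoint collection is a set $X_K$ of at most $2kt$ indices that meets every such $S\setminus K$.

Every $S\in\mathcal F$ can now be listed as $(i_1,\dots,i_{2k})$ with $i_{2j}\in X_{\{i_1,\dots,i_{2j-1}\}}$ for each $j$. An odd position has at most $2N$ choices and an even position has at most $2kt$. Hence $|\mathcal F|\le(4kNt)^k$, which is (1). ∎

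For $\tau=0$ and $N\ge3k$, the commutation relations force the $P_S$ to be distinct nonidentity strings. Equation (5) then justifies the second remark after Corollary 1.

### Proof of Theorem 2

*Part (i).* Put $r=2k$ and $M=2N$, and let $P_1,\dots,P_M$ be the Majorana strings. We must show that their products $P_S=\sum_{i\in S}P_i$ cannot gain much from cancellation.

Let $\beta=L\lceil\ln L\rceil$. For large $N$ we have $\beta\le\xi$, since $n\ge N$. Partition the ring into $\lceil\xi/\beta\rceil$ arcs of at most $\beta$ blocks, and use these as cells with $b=m\beta$. Let $\bar w$ be the mean of $w(P_S)$ over uniform $r$-sets $S$. We claim that
$$\bar w\ge(r-o(1))\frac{\ln N}{\ln L}. \tag{7}$$
We may assume $\bar w\le r\ln N$, since otherwise (7) is immediate.

For a cell $x$, let $z_x$ be a most frequent restriction of the $P_i$ to $x$. Let $p_x$ be the fraction of indices whose restriction differs from $z_x$. Put $\eta=1/\ln N$. Call $x$ *heavy* if $p_x>\eta$ and *light* otherwise.

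Suppose $x$ is heavy, and condition on $r-1$ elements of $S$. For $P_S$ to vanish on $x$, the last element must have one prescribed restriction. This has probability at most $(1-p_x)M/(M-r+1)$. So $P_S$ is nontrivial on $x$ with probability at least $p_x-r/M\ge\eta/2$. The number $h$ of heavy cells therefore satisfies
$$h\le2\bar w/\eta\le2r\ln^2N .$$

Suppose $x$ is light. Since $r$ is even, $P_S$ is nontrivial on $x$ whenever exactly one element of $S$ differs from $z_x$. This has probability at least $rp_x(1-r\eta)$. Hence
$$\bar w\ge r(1-r\eta)\sum_{x\text{ light}}p_x. \tag{8}$$

Let $P_i'$ be the restriction of $P_i+z$ to the light cells, where $z=(z_x)_x$. The mean of $w(P_i')$ over $i$ is $\sum_{x\text{ light}}p_x$. Also,
$$\langle P_i',P_j'\rangle=\langle P_i,P_j\rangle+\langle P_i,P_j\rangle_{\rm heavy}+\langle P_i,z\rangle_{\rm light}+\langle z,P_j\rangle_{\rm light}.$$
The last three terms form a matrix with zero diagonal and rank at most $2bh+2$. Lemma 2 and Jensen's inequality give
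$$\sum_{x\text{ light}}p_x\ge\frac{\ln M-\ln(2bh+3)}{\ln(2b+1)}\ge(1-o(1))\frac{\ln N}{\ln L},$$
where we used $L=N^{o(1)}$. Together with (8), this proves (7).

Now rotate the partition by a uniformly random number of blocks. An arc of $2L-1$ blocks meets on average at most $1+4L/\beta=1+o(1)$ cells. The rotation average of $w(P_S)$ is thus at most $(1+o(1))s(P_S)$. Since (7) holds for every rotation, the mean of $s(P_S)$ is at least $(r-o(1))\ln N/\ln L$. Averaging the logarithm of the bound in Lemma 1(a) yields (2).

*Part (ii).* We widen the ternary tree of Refs. [8,9]. Put $\beta=\lceil L/\ln L\rceil$ and $b=m\beta$. Take a $(2b+1)$-ary tree with $\lceil N/b\rceil$ internal nodes, filled level by level. It has more than $2N$ leaves, and its height is $D=(1+o(1))\ln N/\ln L$.

Give each internal node its own arc of $\beta$ blocks. This uses fewer than $N+b$ qubits. Label the edges below the node by $2b+1$ pairwise anticommuting strings on that arc, namely the JW strings and their parity operator.

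Assign to each leaf the product of the labels on its path from the root. Two such strings anticommute at the node where their paths separate, and they commute elsewhere. Any $2N$ leaves therefore define a Pauli mapping.

Distinct terms are distinct strings, and each is supported on at most $2kD$ arcs. The bracket in Lemma 1(c) equals $e^{-(1+o(1))\kappa L}$. Equation (5) now gives (3). ∎

### Proof of Theorem 3

*Part (ii).* The first bound follows from (5) and Lemma 1(a), since $s(P)\ge1$.

For the second we use Theorem II.1 of Anschuetz, Chen, Kiani and King [18]; see also Linz [19]. It states that, for fixed $k$,
$$\sup_\psi\binom{2N}{2k}^{-1}\sum_{|S|=2k}\langle\psi|\Gamma_S|\psi\rangle^2=\Theta(N^{-k}).$$
The upper bound extends to mixed states by convexity. It holds for every mapping, because every mapping is unitarily equivalent to JW tensored with an identity. Applying it to $V\rho V^\dagger$ and averaging over $V$ proves the claim.

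*Part (i).* The construction has three ingredients:

1. A Fourier rotation gives every term some overlap with short strings.
2. Signs stored in other qubits prevent cancellation between terms.
3. A selector of constant size chooses which modes store the signs, so that no ancillas are needed.

The combination of sign flips with a spreading rotation comes from the fermionic joint measurements of McNulty, Calegari and Oszmaniec [20]. We use the following explicit rotation.

**Lemma 3.** *On $K$ qubits there are pairwise anticommuting Hermitian unitaries $f_1,\dots,f_{2K}$ with the following property. Let $f_A=\prod_{i\in A}f_i$ and $j=\lceil|A|/2\rceil$. The projection of $f_A$ onto the span of the weight-$j$ products of $Z$ operators has squared norm at least $1/[j!\,(2K+1)^j]$.*

We also use the standard fact that any two systems of $2K$ anticommuting Hermitian unitaries on $K$ qubits are unitarily equivalent.

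**Registers.** Put $r=2k$, $\ell=3r$ and $t=r(4r+1)$. Choose a prime $p=O(\sqrt N)$ with $p^2\ge2N$ and $p\ge\ell$. Split the qubits into a *selector* of $t$ qubits, a *main register* of $K=N-t-\ell p$ qubits, and a *sign register* of $\ell p$ qubits.

Label the sign qubits by $\{1,\dots,\ell\}\times\mathbb F_p$. Give each Majorana index $i$ its own affine function on $\mathbb F_p$. Let $x_i$ be the product of $Z$ over the graph of this function on $\{1,\dots,\ell\}$, and write $x_A=\prod_{i\in A}x_i$. Two such graphs share at most one point. Therefore
$$|x_Ax_{A'}|\ge\ell-(2r-1)>r\qquad\text{if }A\ne A'\text{ and }|A|,|A'|\le r. \tag{9}$$

Choose strings $y_0,\dots,y_r\in\{0,1\}^t$ at pairwise Hamming distance greater than $4r$. For example, let $y_\alpha$ consist of $\alpha(4r+1)$ ones followed by zeros. Choose diagonal projectors $\Pi_0,\dots,\Pi_r$ on the selector that sum to $\mathbb 1$, with $\Pi_\alpha$ containing the ball of radius $2r$ about $y_\alpha$.

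**The mapping.** The JW operators of the first $t$ modes are $c_i\otimes\mathbb 1$, where $c_i$ acts on the selector. The others have the form $Z^{\otimes t}\otimes a_i$. Among these other modes, choose disjoint groups $G_0,\dots,G_r$ of $\ell p$ modes each. This is possible for large $N$.

Fix $\alpha$. Let $R_\alpha$ be the set of $2K$ Majorana indices that belong neither to the first $t$ modes nor to $G_\alpha$. Use $R_\alpha$ to index both the JW strings $e_i$ and the operators $f_i$ of the main register. Put $e_0=Z^{\otimes K}$. Index the JW strings $g_i$ of the sign register by the Majorana indices of $G_\alpha$.

The operators $e_i\otimes\mathbb 1$ for $i\in R_\alpha$, together with the operators $e_0\otimes g_i$, pairwise anticommute. Conjugate them by a unitary that is block diagonal in the computational basis of the sign register and sends $e_i\otimes\mathbb 1$ to $f_i\otimes x_i$. It exists because the $x_i$ are fixed signs within each diagonal block. Call the resulting operators $a_i^{(\alpha)}$. They have the following properties.

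- For $i\in R_\alpha$, we have $a_i^{(\alpha)}=f_i\otimes x_i$.
- Let $F$ be a set of Majorana indices of $G_\alpha$. If $F$ consists of whole modes, then $\prod_{i\in F}a_i^{(\alpha)}$ is, up to phase, a product of $|F|/2$ operators $Z$ on the sign register. Otherwise all its diagonal blocks in that register vanish.

Choose $U_\alpha$ with $U_\alpha a_iU_\alpha^\dagger=a_i^{(\alpha)}$. Our mapping is JW conjugated by
$$U=\sum_{\alpha=0}^r\Pi_\alpha\otimes U_\alpha .$$
A circuit of polynomial size for $U$ is given in Supplementary Note 3.

**The selector costs a constant factor.** For a set $B$ of at most $r$ selector indices, write $c_B=\prod_{i\in B}c_i$. We claim that there is a constant $c>0$, depending only on $r$, such that
$$\Big\|\Pi_\alpha\sum_B\lambda_Bc_B\,\Pi_\alpha\Big\|^2\ge c\sum_B|\lambda_B|^2 \tag{10}$$
for all complex $\lambda_B$. The dimensions involved depend only on $r$. It thus suffices to show that the left side vanishes only when $\lambda=0$.

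Up to phase, $c_B=\big(\prod_{a\in I}c_{2a-1}\big)\prod_{a\in J}Z_a$. Here $I$ is the set of modes with exactly one index in $B$, and $J$ is the set of modes whose second index is in $B$. Both sets have size at most $r$, and together they determine $B$.

Fix $I$. The matrix element of $\sum_B\lambda_Bc_B$ from $|y\rangle$ to $|y\oplus1_I\rangle$ is a sign times a multilinear polynomial in $y$ of degree at most $r$. Up to phases, its Fourier coefficients are the $\lambda_B$ belonging to this $I$.

If the left side of (10) is zero, this polynomial vanishes on the ball of radius $r$ about $y_\alpha$. It must then vanish identically. Otherwise, shift $y_\alpha$ to the origin and evaluate at the indicator of a minimal monomial with nonzero coefficient. This proves (10).

**Overlap with short strings.** Fix $\alpha$ and a set $A\subseteq R_\alpha$ with $|A|\le r$. Consider the component of $\Pi_\alpha H\Pi_\alpha$ whose Pauli string on the sign register is $x_A$.

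Split the index set of a term as $B\cup A'\cup F$, with parts in the selector, in $R_\alpha$ and in $G_\alpha$. By the two properties above, the term can contribute only if $F$ consists of whole modes and $|x_Ax_{A'}|=|F|/2$. By (9), this forces $A'=A$ and $F=\emptyset$. The component is therefore
$$\Pi_\alpha\Big(\sum_B\omega_{A,B}\,h_{A\cup B}\,c_B\Big)(Z^{\otimes t})^{|A|}\,\Pi_\alpha\;\otimes f_A\otimes x_A ,$$
where the $\omega_{A,B}$ are phases and absent coefficients $h_S$ are zero. By (9), these components are orthogonal for different $A$.

Let $\mathcal P$ be the orthogonal projection onto strings of weight at most $k+\ell r$ outside the selector. The map $O\mapsto\Pi_\alpha O\Pi_\alpha$ commutes with $\mathcal P$ and does not increase the norm. Lemma 3 and (10) give
$$\|\mathcal PH\|^2\ge\|\mathcal P(\Pi_\alpha H\Pi_\alpha)\|^2\ge\frac{c}{k!\,(2N)^k}\sum_{S\text{ avoiding }G_\alpha}h_S^2 .$$

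A set of at most $r$ indices avoids at least one of the $r+1$ groups. Averaging over $\alpha$ therefore yields
$$\|\mathcal PH\|^2\ge c_kN^{-k}\|H\|^2 .$$
Every string in $\mathcal PH$ has weight at most $t+k+\ell r\le8r^2=32k^2$. None is the identity, because $H$ is traceless. Equation (5) and Lemma 1(b) now give (4). ∎

## SUPPLEMENTARY INFORMATION

### Supplementary Note 1: Proof of Lemma 1

Write $\Lambda=e^{-\kappa}=4d/(d+1)^2$. A site carries $d$ Pauli strings and a block carries $d^2$.

**Following an arc.** Consider an arc of blocks in the layer about to be applied, and suppose that its two end blocks are active. The end blocks may coincide. After applying the layer, flag the leftmost nonidentity site of the left end block and the rightmost nonidentity site of the right end block. The blocks of the next layer that contain the flags are active. We take them as the ends of the new arc.

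In a uniform nonidentity string on a block, a given site is nonidentity with probability $d/(d+1)$. In that case the other site is uniform over all $d$ strings.

So if the width $y$ of the arc is at least 2, each end independently moves by half a block. It moves outward with probability $d/(d+1)$ and inward otherwise. Equivalently,
$$\Pr[y\to y+\epsilon]=\Lambda\,d^{\epsilon}\pi_\epsilon,\qquad\pi_0=\tfrac12,\quad\pi_{\pm1}=\tfrac14. \tag{11}$$
An arc of width 1 grows to width 2 with probability $(d-1)/(d+1)$, and otherwise keeps width 1. There are $L-1$ steps from layer $L$ to layer 1.

**Part (a).** Start an arc of width 1 at each of the $s(P)$ separated blocks. The arcs stay inside disjoint light cones, so they evolve independently.

We claim the following, conditionally on the history of the arcs. Just after a layer is applied, the strings on the blocks of the arcs are independent of each other and of the string outside the arcs. They are uniform nonidentity strings on end blocks and uniform strings on interior blocks.

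This holds after layer $L$. Locating the flags leaves the sites strictly between the two flags of an arc uniform and independent of all other sites. The new interior blocks consist of such sites. The next update preserves the uniform distribution on these blocks and resamples the active end blocks. The claim follows by induction.

After layer 1, the conditional law on each arc is therefore at most $\chi=[d^2/(d^2-1)]^2$ times the uniform law.

Let $R$ be the union of the final arcs, of Hilbert space dimension $d_R$. Fix the string $Q'$ outside $R$, and put $X=\mathrm{Tr}_{\bar R}[(\mathbb 1\otimes Q')\rho]$. This operator is Hermitian and has trace norm at most 1. For a uniform string $Q_R$ on $R$,
$$\mathbb E\,\mathrm{Tr}[(Q_R\otimes Q')\rho]^2=\frac{\mathrm{Tr}X^2}{d_R}\le\frac1{d_R}.$$
It follows that $v(P)\le(\chi\,\mathbb E\,d^{-y})^{s(P)}$, where $y$ is the final width of one arc.

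By (11), a step from width at least 2 multiplies the expectation of $d^{-y}$ by $\Lambda$. A step from width 1 multiplies it by $(3d-1)/[d(d+1)]$, which is at most $\Lambda$ because $(d-1)^2\ge0$. Hence $\mathbb E\,d^{-y}\le\Lambda^{L-1}/d$. Finally,
$$\frac\chi d=\frac{d^2}{4(d-1)^2}\,\Lambda\le\Lambda ,$$
which proves (a).

**Parts (b) and (c).** On the all-zero input, each active block of layer 1 contributes a factor $(d-1)/(d^2-1)$. Thus
$$v(P)=\mathbb E\,(d+1)^{-\#\{\text{active blocks of layer }1\}}. \tag{12}$$

Suppose $P=P_1\cdots P_u$ with disjoint supports, and run independent chains from the $P_j$. Build the chain of $P$ as follows. On each of its active blocks, copy the new string from the first of the other chains that is active there.

By induction, its support stays inside the union of the other supports, so such a chain always exists. The copied strings are independent and uniform, as required. Equation (12) then gives
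$$v(P)\ge\prod_jv(P_j).$$

It remains to treat a string on one qubit or on one arc. Follow the smallest arc that contains its support. This arc always contains all active blocks, and it cannot wrap around the ring because $\xi\ge2L$. By (12),
$$v(P)\ge\frac{\Pr[\text{final width}=1]}{d+1}.$$
For one qubit, the width stays equal to 1 with probability $[2/(d+1)]^{L-1}$. This proves (b).

For an initial width $y_0\le\beta$, consider the following sequence of events.

1. The width falls to 1 in $y_0-1$ steps. This has probability $(d+1)^{-2(y_0-1)}$.
2. It rises to 2. This has probability $(d-1)/(d+1)$.
3. It returns to 2 after $j=L-y_0-2\ge1$ steps, without going below 2.
4. It falls to 1. This has probability $(d+1)^{-2}$.

In the third stage the factors $d^\epsilon$ in (11) cancel. The walk with step law $\pi$ returns after $j$ steps with probability $\binom{2j}j4^{-j}\ge1/(2j+1)$. Every closed walk has a cyclic shift that never goes below its starting point. The third stage therefore has probability at least
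$$\frac{\Lambda^j}{j(2j+1)}\ge\frac{\Lambda^L}{3L^2}.$$
Multiplying these bounds and using $d-1\ge3$ proves (c). ∎

### Supplementary Note 2: Proof of Lemma 2

Add dummy qubits so that each of the $X$ cells has exactly $b$ qubits. Fix $2b+1$ pairwise anticommuting strings on $b$ qubits. A *completion* of $P_i$ places one of these strings in each cell where $P_i$ is trivial. Counting completions separately for each $i$, their number is
$$T=\sum_i(2b+1)^{X-w(P_i)} .$$

For a completion $u$ of $P_i$ and a completion $u'$ of $P_j$, define over $\mathbb F_2$
$$\mathsf K_{(i,u),(j,u')}=(1+A_{ij})\prod_{x}\big(1+\langle u_x,u'_x\rangle\big).$$
The diagonal entries equal 1. The other entries vanish, as follows.

- If $i=j$ and $u\ne u'$, the two completions anticommute in some filled cell.
- If $i\ne j$ and $A_{ij}=1$, the first factor is zero.
- If $i\ne j$ and $A_{ij}=0$, then $P_i$ and $P_j$ anticommute in some cell. Both are nontrivial there, so completion leaves that cell unchanged.

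Thus $\mathsf K$ is the identity matrix of size $T$. On the other hand, its first factor has rank at most $R+1$, and each cell factor has rank at most $2b+1$. Rank is submultiplicative under entrywise products. Hence $T\le(R+1)(2b+1)^X$, which is (6). ∎

### Supplementary Note 3: Proof of Lemma 3

Let $e_1,\dots,e_{2K}$ be the JW strings, let $e_0=Z^{\otimes K}$, and put $M=2K+1$. These $M$ strings pairwise anticommute. For $0\le i\le2K$ and $1\le a\le K$, define the real Fourier matrix by
$$\mathsf O_{i,0}=\frac1{\sqrt M},\qquad \mathsf O_{i,2a-1}=\sqrt{\frac2M}\cos\frac{2\pi ai}M,\qquad \mathsf O_{i,2a}=\sqrt{\frac2M}\sin\frac{2\pi ai}M .$$
It is orthogonal. The operators $e_i'=\sum_l\mathsf O_{il}e_l$ are therefore anticommuting Hermitian unitaries, and so are
$$f_i=\mathrm i\,e_0'e_i'\qquad(1\le i\le2K).$$

The case $A=\emptyset$ is trivial. Otherwise, let $A'$ be whichever of $A$ and $A\cup\{0\}$ has even size $2j$. Up to phase,
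$$f_A=\prod_{i\in A'}e_i'=\sum_{|T|=2j}\det(\mathsf O_{A',T})\,e_T .$$
Distinct even sets $T$ give distinct strings $e_T$, and $e_{2a-1}e_{2a}=\mathrm iZ_a$.

For $\mathbf a\in\{1,\dots,K\}^j$, let $D(\mathbf a)$ be the determinant with rows $A'$ and columns $2a_1-1,2a_1,\dots,2a_j-1,2a_j$. It is symmetric in $\mathbf a$ and vanishes when two entries coincide. The squared norm that we must bound is thus $\frac1{j!}\sum_{\mathbf a}D(\mathbf a)^2$.

Laplace expansion along the column pairs gives
$$D(\mathbf a)=\Big(\frac2M\Big)^j\sum\mathrm{sgn}(i_1i_1'\cdots i_ji_j')\prod_{l=1}^j\sin\frac{2\pi a_l(i_l'-i_l)}M. \tag{13}$$
The sum runs over ordered partitions of $A'$ into pairs $i_l<i_l'$.

Put $\phi_\Delta(a)=\sin(2\pi a\Delta/M)$. Each sine in (13) equals $\pm\phi_\Delta(a_l)$, where $\Delta\in\{1,\dots,K\}$ is the cyclic distance between the two indices. The functions $\phi_1,\dots,\phi_K$ are orthogonal on $\{1,\dots,K\}$, each with squared norm $M/4$.

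We now find one product of these functions that does not cancel. Place $A'$ on the vertices of a regular $M$-gon, and view a pairing as a set of chords. Replacing two noncrossing chords by the diagonals of their quadrilateral strictly increases the total Euclidean length. A longest pairing therefore has all its chords crossing. There is only one such pairing, since each chord must have $j-1$ points on either side.

Fix an order of this pairing, with cyclic distances $\Delta_1,\dots,\Delta_j$. Any ordered pairing with the same distances has the same total length, so it consists of the same pairs. Reordering pairs changes neither the permutation sign nor the product of the signs of the sines. The coefficient of $\prod_l\phi_{\Delta_l}(a_l)$ in the sum (13) is therefore a nonzero integer. By orthogonality,
$$\sum_{\mathbf a}D(\mathbf a)^2\ge\Big(\frac2M\Big)^{2j}\Big(\frac M4\Big)^j=M^{-j}.$$
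This proves the lemma. ∎

**A circuit for the mapping.** The unitary $U_\alpha$ in Theorem 3 can be built in four stages.

1. Fermionic swaps move the modes of $G_\alpha$ to the sign register.
2. For each $i\in R_\alpha$, apply $\mathrm ie_0e_i$ controlled on $x_i=-1$. Together these gates send $e_i$ to $e_i\otimes x_i$.
3. The Clifford gate $(\mathbb 1+\mathrm ie_0)/\sqrt2$ sends $e_i$ to $\mathrm ie_0e_i$.
4. Apply $O(K^2)$ Givens rotations $e^{\varphi e_le_{l'}}$ that implement whichever of $\pm\mathsf O$ has determinant 1. Both signs give the same $f_i$.

Controlling these circuits on the selector, which has constant size, gives a circuit of polynomial size for $U$.

## REFERENCES

[1] J. R. McClean, S. Boixo, V. N. Smelyanskiy, R. Babbush and H. Neven, Barren plateaus in quantum neural network training landscapes, Nat. Commun. 9, 4812 (2018).

[2] M. Cerezo, A. Sone, T. Volkoff, L. Cincio and P. J. Coles, Cost function dependent barren plateaus in shallow parametrized quantum circuits, Nat. Commun. 12, 1791 (2021); arXiv:2001.00550.

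[3] S. B. Bravyi and A. Yu. Kitaev, Fermionic quantum computation, Ann. Phys. 298, 210 (2002).

[4] A. Uvarov, J. Biamonte and D. Yudin, Variational quantum eigensolver for frustrated quantum systems, arXiv:2005.00544.

[5] J. Tilly et al., The variational quantum eigensolver: a review of methods and best practices, arXiv:2111.05176.

[6] A. V. Uvarov and J. D. Biamonte, On barren plateaus and cost function locality in variational quantum algorithms, arXiv:2011.10530.

[7] J. Napp, Quantifying the barren plateau phenomenon for a model of unstructured variational ansätze, arXiv:2203.06174.

[8] Z. Jiang, A. Kalev, W. Mruczkiewicz and H. Neven, Optimal fermion-to-qubit mapping via ternary trees with applications to reduced quantum states learning, Quantum 4, 276 (2020).

[9] A. Yu. Vlasov, Clifford algebras, spin groups and qubit trees, arXiv:1904.09912.

[10] Y. Liu, S. Che, J. Zhou, Y. Shi and G. Li, Fermihedral: on the optimal compilation for fermion-to-qubit encoding, arXiv:2403.17794.

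[11] R. W. Chien et al., Putting fermions onto a digital quantum computer, arXiv:2602.07151.

[12] A. Nahum, S. Vijay and J. Haah, Operator spreading in random unitary circuits, Phys. Rev. X 8, 021014 (2018).

[13] C. W. von Keyserlingk, T. Rakovszky, F. Pollmann and S. L. Sondhi, Operator hydrodynamics, OTOCs, and entanglement growth in systems without conservation laws, Phys. Rev. X 8, 021013 (2018).

[14] M. Ippoliti, Y. Li, T. Rakovszky and V. Khemani, Operator relaxation and the optimal depth of classical shadows, Phys. Rev. Lett. 130, 230403 (2023).

[15] W. Haemers, On some problems of Lovász concerning the Shannon capacity of a graph, IEEE Trans. Inf. Theory 25, 231 (1979).

[16] R. Peeters, Orthogonal representations over finite fields and the chromatic number of graphs, Combinatorica 16, 417 (1996).

[17] P. Erdős and R. Rado, Intersection theorems for systems of sets, J. London Math. Soc. 35, 85 (1960).

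[18] E. R. Anschuetz, C.-F. Chen, B. T. Kiani and R. King, Strongly interacting fermions are non-trivial yet non-glassy, arXiv:2408.15699.

[19] W. Linz, L-systems and the Lovász number, arXiv:2402.05818.

[20] D. McNulty, S. Calegari and M. Oszmaniec, Optimal fermionic joint measurements for estimating non-commuting Majorana observables, arXiv:2402.19349.
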